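\documentclass[twocolumn,pra,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{A short proof of the condition for saturating the upper bound of quantum discord}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum discord is at most the entropy of the measured subsystem. By a theorem of Xi, Lu, Wang and Li, equality holds exactly when the support of the unmeasured subsystem splits into two tensor factors, one of which shares a pure state with the measured subsystem. We prove the bound and the equality condition in finite dimensions from one variance identity and the scalar inequality $\ln x\le x-1$. The proof uses no purification, and no entropy inequality other than $S\ge0$. It extends to separable Hilbert spaces when the entropies are finite and the measurements have countably many outcomes.
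\end{abstract}

\maketitle

\section{Introduction}

Quantum discord is the part of the mutual information of a bipartite state that is lost under even the best measurement of one subsystem~\cite{OZ,HV,Modi}. It never exceeds the entropy of that subsystem~\cite{Xi11,ZW}, and Xi, Lu, Wang and Li found all states that reach this value~\cite{Xi12}. They purify the state, apply the Koashi-Winter relation~\cite{KW} twice, and use the fact that only product states have zero classical correlation. This reduces the problem to the equality case of the Araki-Lieb inequality, which Zhang and Wu~\cite{ZW} had derived from the equality case of strong subadditivity~\cite{HJPW}.

More elementary arguments have since appeared. Carlen and Lieb~\cite{CL} obtained the Araki-Lieb equality case from purification and the equality case of ordinary subadditivity; see also Theorem~3.1 of Ref.~\cite{Sat}. This simplifies the last step of Ref.~\cite{Xi12}. The closest earlier work is Sec.~10.3.2 of Spehner's review~\cite{Spehner}, which treats discord directly. There the entropy of each conditional state is bounded by the Shannon entropy of a pure-state ensemble, and the average of these bounds is estimated by a classical entropy inequality. The two equality conditions are then analyzed separately.

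In this paper we observe that the state is dominated by the direct sum of its conditional states, and that the difference is an explicit sum of squares. Positivity of the sum gives the bound. Vanishing of the squares gives, all at once, the inner products from which the tensor factors are read off. No environment is introduced, and we need neither concavity, subadditivity nor the ensemble bound for the entropy, nor any of their equality cases. Apart from linear algebra, the only input is $\ln x\le x-1$.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:bound} contains the identity, the proof in finite dimensions, and the extension to separable spaces with finite entropies. We conclude in Sec.~\ref{sec:conclusion}.

\section{Review of quantum discord}
\label{sec:review}

Let $\rho=\rho^{AB}$ be a state on $\mathcal H_A\otimes\mathcal H_B$. The spaces are complex and, until Sec.~\ref{sec:infinite}, finite dimensional. Fix a spectral decomposition
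\begin{equation}
\rho=\sum_k\lambda_k\proj{\psi_k},\qquad \lambda_k>0,
\end{equation}
with orthonormal $\ket{\psi_k}$. We write $S(\sigma)=-\mathrm{Tr}\,\sigma\ln\sigma$ and $S(X)=S(\rho^X)$. Another base for the logarithm only rescales the entropies.

A positive operator valued measure (POVM) $\{E_i\}$ on $B$ has outcome probabilities $p_i$ and conditional states $\rho_i$ given by
\begin{equation}
p_i\rho_i=\mathrm{Tr}_B[(I\otimes E_i)\rho],\qquad \mathrm{Tr}\,\rho_i=1,
\end{equation}
where outcomes with $p_i=0$ are omitted. The classical correlation is $J(A|B)=S(A)-\inf\sum_ip_iS(\rho_i)$, the infimum being over all POVMs. Subtracting it from the mutual information $S(A)+S(B)-S(AB)$ gives the discord
\begin{equation}
D(A|B)=S(B)-S(AB)+\inf_{\{E_i\}}\sum_ip_iS(\rho_i).
\label{eq:discord}
\end{equation}

In the proofs we replace $\mathcal H_B$ by the support of $\rho^B$. This does not change the discord: a POVM can be compressed to the support, or extended from it by adding the projector onto the kernel, with the same $p_i$ and $\rho_i$.

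\section{The upper bound of quantum discord}
\label{sec:bound}

\subsection{A variance identity for the conditional states}

Measure $B$ in an orthonormal basis $\{\ket{b_i}\}$, so that $p_i=\bra{b_i}\rho^B\ket{b_i}>0$. Put $P_i=I\otimes\proj{b_i}$ and
\begin{equation}
C:=\sum_i\rho_i\otimes\proj{b_i}=\sum_i\frac{P_i\rho P_i}{p_i}.
\end{equation}
Then
\begin{equation}
C-\rho=\sum_i\frac{1}{p_i}\,(P_i-p_iI)\,\rho\,(P_i-p_iI).
\label{eq:variance}
\end{equation}
Indeed, since $\sum_iP_i=I$ and $\sum_ip_i=1$, the right side expands to $C-2\rho+\rho$.

In particular $\rho\le C$, so every $\ket{\psi_k}$ lies in the support of $C$. Inverses and logarithms will be taken on supports. As $\ln C=\sum_i\ln\rho_i\otimes\proj{b_i}$, we have
\begin{equation}
\sum_ip_iS(\rho_i)=-\mathrm{Tr}\,\rho\ln C.
\label{eq:average}
\end{equation}

The operator $C$ is the conditional operator of Cerf and Adami~\cite{CA} for the measured state. The inequality $\rho\le C$ is an instance of the weighted form~\cite{Winter} of Hayashi's pinching inequality~\cite{Hayashi}, and passing from a pinching inequality to logarithms is a known technique~\cite{OH}. What matters here is to take the outcome probabilities as weights and to keep the remainder in Eq.~(\ref{eq:variance}).

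\subsection{The upper bound and its saturation}

\begin{theorem}[Xi, Lu, Wang and Li~\cite{Xi12}]
\label{thm:main}
Every finite-dimensional bipartite state satisfies
\begin{equation}
D(A|B)\le S(B).
\end{equation}
Equality holds if and only if the support of $\rho^A$ has a decomposition $\mathcal H_{A^L}\otimes\mathcal H_{A^R}$ in which
\begin{equation}
\rho^{AB}=\rho^{A^L}\otimes\proj{\varphi}
\label{eq:form}
\end{equation}
for a unit vector $\ket\varphi\in\mathcal H_{A^R}\otimes\mathcal H_B$.
\end{theorem}

We first treat a single basis. The inequality in the following lemma is a case of the Groenewold-Lindblad inequality~\cite{Groenewold,Lindblad}. We prove it together with the equality condition that we need.

\begin{lemma}
\label{lem:basis}
For a measurement of $B$ in any orthonormal basis, $\sum_ip_iS(\rho_i)\le S(AB)$. If equality holds, then
\begin{equation}
\bra{\psi_k}P_i\ket{\psi_l}=p_i\delta_{kl}\qquad\text{for all }i,k,l.
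\label{eq:basis}
\end{equation}
\end{lemma}

\begin{proof}
Let $t_k=\bra{\psi_k}C^{-1}\ket{\psi_k}>0$. Taking the expectation of $\lambda_k\proj{\psi_k}\le\rho\le C$ in the vector $C^{-1}\ket{\psi_k}$ gives $\lambda_kt_k^2\le t_k$, so $\lambda_kt_k\le1$. By Eq.~(\ref{eq:average}) and $\ln x\le x-1$, applied in an eigenbasis of $C$,
\begin{align}
\sum_ip_iS(\rho_i)-S(AB)
&=\sum_k\lambda_k\bra{\psi_k}\ln(\lambda_kC^{-1})\ket{\psi_k}\nonumber\\
&\le\sum_k\lambda_k(\lambda_kt_k-1)\le0.
\label{eq:log}
\end{align}

Suppose that equality holds. Since $\ln x=x-1$ only at $x=1$, the expansion of $\ket{\psi_k}$ in that eigenbasis involves only the eigenvalue $\lambda_k$. Thus $C\ket{\psi_k}=\lambda_k\ket{\psi_k}=\rho\ket{\psi_k}$ for every $k$. The expectation of Eq.~(\ref{eq:variance}) in $\ket{\psi_l}$ therefore reads
\[
0=\sum_{i,k}\frac{\lambda_k}{p_i}\,
\bigl|\bra{\psi_k}P_i\ket{\psi_l}-p_i\delta_{kl}\bigr|^2,
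\]
which gives Eq.~(\ref{eq:basis}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound follows from Eq.~(\ref{eq:discord}) and Lemma~\ref{lem:basis}.

If $\rho$ has the form~(\ref{eq:form}), then every conditional state of every POVM has the form $\rho_i=\rho^{A^L}\otimes\sigma_i$. Hence $S(\rho_i)=S(AB)+S(\sigma_i)\ge S(AB)$, and the bound is attained.

Conversely, let $D(A|B)=S(B)$. By Eq.~(\ref{eq:discord}), every basis gives equality in Lemma~\ref{lem:basis}. Since every unit vector belongs to a basis,
\begin{equation}
\bra{\psi_k}I\otimes M\ket{\psi_l}=\delta_{kl}\,\mathrm{Tr}(\rho^BM)
\label{eq:all}
\end{equation}
holds for all rank-one projectors $M$ on $\mathcal H_B$, and by linearity for all operators $M$. Diagonalize $\rho^B=\sum_j\mu_j\proj j$, where $\mu_j>0$, and define vectors $\ket{a_{kj}}\in\mathcal H_A$ by
\[
\ket{\psi_k}=\sum_j\sqrt{\mu_j}\,\ket{a_{kj}}\ket j.
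\]
For $M=\ket j\bra m$, Eq.~(\ref{eq:all}) says $\langle a_{kj}|a_{lm}\rangle=\delta_{kl}\delta_{jm}$. So these vectors are an orthonormal basis of the support of $\rho^A=\sum_{k,j}\lambda_k\mu_j\proj{a_{kj}}$. Label them $\ket{a_{kj}}=\ket k^{A^L}\ket j^{A^R}$. Then
\[
\ket{\psi_k}=\ket k^{A^L}\ket\varphi,\qquad
\ket\varphi=\sum_j\sqrt{\mu_j}\,\ket j^{A^R}\ket j^B,
\]
and Eq.~(\ref{eq:form}) holds with $\rho^{A^L}=\sum_k\lambda_k\proj k$.
\end{proof}

Letting the basis vary is also a step in Spehner's argument~\cite{Spehner}. Equation~(\ref{eq:all}) is the Knill-Laflamme condition~\cite{KL} for the erasure of $B$, and the passage from it to an orthonormal family is standard; compare Ref.~\cite{CL}. The bound and the necessity used only bases, while the sufficiency covered all POVMs. The proof therefore applies equally to the discord defined by von Neumann measurements.

The decomposition in Ref.~\cite{Xi12} is written for $\mathcal H_A$, and it has to be understood on the support of $\rho^A$, as above. For example, take the product of a maximally mixed qubit $A^L$ and a Bell state of $A^RB$, and embed $\mathbb C^2\otimes\mathbb C^2$ in $\mathcal H_A=\mathbb C^5$. The bound is still attained. But a factorization of $\mathbb C^5$ has a one-dimensional factor, for which Eq.~(\ref{eq:form}) would force $\rho^{AB}$ or $\rho^B$ to be pure.

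\subsection{Infinite-dimensional systems}
\label{sec:infinite}

Theorem~\ref{thm:main} also holds on separable Hilbert spaces, if $S(A)$, $S(B)$ and $S(AB)$ are finite and the infimum is over POVMs with countably many outcomes. Only the following points need to be added.

We have $0\le C\le I$, and $C$ has an eigenbasis because it is a direct sum of states. Equation~(\ref{eq:variance}) holds for expectations in every vector, since each series in its expansion converges. To prove $\lambda_kt_k\le1$, use $C+\varepsilon I$ in place of $C$ and let $\varepsilon\downarrow0$ by monotone convergence. Since $-\ln C\ge0$, the sums in Eq.~(\ref{eq:average}) have nonnegative terms and may be reordered. The inequalities in Eq.~(\ref{eq:log}) hold for each $k$ separately, so equality with $S(AB)<\infty$ forces equality for each $k$. Finally, Eq.~(\ref{eq:all}) is needed only for $M=\ket j\bra m$, which is a finite linear combination of rank-one projectors.

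\section{Conclusion}
\label{sec:conclusion}

We have derived the upper bound of quantum discord and its equality condition from the identity~(\ref{eq:variance}). The bound comes from $\rho\le C$. Saturation makes $C$ and $\rho$ agree on the support of $\rho$ for every measurement basis, and the vanishing squares then give a product basis for the support of the unmeasured subsystem.

\end{document}
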